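\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\h}{\mathbf{h}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\rk}{\mathbf{r}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\fpr}{\mathrm{fpr}}
\newcommand{\case}[1]{\par\smallskip\noindent\underline{#1:}\ }

\begin{document}
\title{Shannon-Tightness of Symmetric Entropy Regions\\ up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the families of finite permutation groups $G$ for which every $G$-symmetric polymatroid is within a constant factor of an almost entropic function. They are exactly the families in which the number of orbits on $k$-subsets is bounded by one polynomial in $k$. For every $G$, the best factor lies between $c(\log w)^c$ and $w$, where $c>0$ is absolute and $w$ is the least number of orbits of a product of naturally acting alternating groups inside $G$. Both bounds are optimal up to the exponent. The classification and the lower bound rely on the classification of finite simple groups.
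\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be finitely valued random variables and $N=[n]=\{1,\dots,n\}$. Their \emph{entropy function} assigns to $A\subseteq N$ the number $\h(A)=H(X_A)$. These functions form the \emph{entropy region} $\Gamma_n^*$. Its closure $\overline{\Gamma_n^*}$ is a convex cone, whose members are called \emph{almost entropic} \cite{Yeung}. Each of them is a \emph{polymatroid}, that is,
\[
\h(\emptyset)=0,\qquad \h(A)\le \h(A\cup B),\qquad \h(A\cup B)+\h(A\cap B)\le \h(A)+\h(B).
\]
The linear consequences of these axioms are the Shannon-type inequalities, and they define the cone $\Gamma_n$. For $n\ge4$ the cone $\overline{\Gamma_n^*}$ is smaller than $\Gamma_n$ \cite{ZY} and is not polyhedral \cite{Matus}.

Symmetry can remove the difference between the two cones. Chen and Yeung \cite{CY} found the products of symmetric groups for which this happens. Apte, Chen and Walsh \cite{ACW} treated all permutation groups of degrees $4$ and $5$, and Li, Liu and Chen \cite{LLC} those of degrees $6$ and $7$. In these lists exact tightness is rare. It fails already for $S_2\times S_4$ and $S_2\wr S_3$. However, the failures exhibited in \cite{LLC} all come from one four-element polymatroid, which violates the Zhang--Yeung inequality only in the ratio $34:33$. They do not tell us how much is lost when a large symmetric problem is treated by Shannon-type inequalities alone.

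In this paper, we determine which symmetries keep this loss bounded. Let $\gamma(G)$ be the least factor within which every $G$-symmetric polymatroid can be approximated, on all subsets, by an almost entropic function. Exact tightness means $\gamma(G)=1$. We prove that $\gamma$ is bounded on a family of groups if and only if their numbers of orbits on $k$-subsets are bounded by one polynomial in $k$. This rests on the estimate
\begin{equation}\label{main}
c\,(\log w(G))^{c}\le\gamma(G)\le w(G),
\end{equation}
valid for every finite permutation group. Here $w(G)$ is the width of Definition~\ref{def:w}, and $c>0$ is an absolute constant, which we do not optimize. Thus $\gamma$ is bounded for $S_2\times S_m$, $S_2\wr S_m$ and $S_m\wr S_2$, and it tends to infinity with the degree on primitive groups other than $A_n$ and $S_n$. We also show that it is $(\log m)^{\Theta(1)}$ for $S_m\wr S_m$, and $n^{\Theta(1)}$ for the cyclic and dihedral groups of degree $n$ and for $\mathrm{AGL}_1(q)$ and $\mathrm{PSL}_2(q)$ in their usual actions.

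Polymatroidal and entropic bounds have been separated for particular problems in database theory \cite{ANS,LMS}. Multiplicative approximation of polymatroids was studied in \cite{GHIM,BH}, and Lemmas~\ref{lem:trunc} and \ref{lem:fpr} adapt the matroids of Balcan and Harvey \cite{BH}. Closed infinite permutation groups with polynomially many orbits were classified by Falque and Thi\'ery \cite{FT}. Lemma~\ref{lem:struct} uses a finite version of their blocks of blocks.

Section~\ref{pre} contains the definitions and the results that we quote. Section~\ref{results} proves the main results, Theorems~\ref{thm:main} and \ref{thm:class}. The Appendix constructs the polymatroids without symmetry from which the lower bound starts.

\section{Preliminaries}\label{pre}

Logarithms are to base $2$. For indexed sets $B_i$ we write $B_I=\bigcup_{i\in I}B_i$. We follow \cite{DM} for permutation groups and \cite{Oxley} for matroids.

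\subsection{Orbit structure}

A group $G\le S_n$ acts on the subsets of $N$, and the orbits of this action form its \emph{orbit structure}. Let $o_k(G)$ be the number of orbits on $k$-subsets.

\begin{definition}\label{def:w}
Consider the subgroups $A_{m_1}\times\dots\times A_{m_s}$ of $G$, with $s\ge0$ and all $m_i\ge3$, such that on each orbit other than a fixed point, one factor acts naturally and the others act trivially. The \emph{width} $w(G)$ is the least number of orbits on $N$, including fixed points, of such a subgroup.
\end{definition}

\begin{example}\label{ex}
The trivial group has width $n$. Let $S_a\wr S_b$ act on $b$ blocks of size $a$, where $a,b\ge3$. It contains $(A_a)^b$, with $b$ orbits, and a copy of $A_b$ with $a$ orbits. An orbit as in Definition~\ref{def:w} is primitive, so it lies in a block or meets each block at most once. Hence the width is $\min(a,b)$.
\end{example}

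\begin{definition}
Let $\Delta\subseteq N$ be a nonempty set whose images under $G$ are pairwise equal or disjoint. Let $\mathcal P$ be a partition of $\Delta$ preserved by the setwise stabilizer $G_\Delta$. The group induced by $G_\Delta$ on $\mathcal P$ is called a \emph{section} of $G$.
\end{definition}

\subsection{Symmetries in the entropy space}

Let $\Psi_G$ and $\Psi_G^*$ consist of the members of $\Gamma_n$ and $\Gamma_n^*$, respectively, that are constant on each orbit. Sums of entropy functions are entropy functions, so the average over $G$ of a member of $\overline{\Gamma_n^*}$ lies in $\overline{\Psi_G^*}$.

\begin{definition}
The \emph{gap} $\gamma(G)$ is the least $\gamma$ such that for every $\h\in\Psi_G$ there is $\f\in\overline{\Gamma_n^*}$ with $\h\le\f\le\gamma\h$.
\end{definition}

By averaging we may take $\f\in\overline{\Psi_G^*}$, so $\gamma(G)=1$ if and only if $\overline{\Psi_G^*}=\Psi_G$. The gap also has a dual meaning. Let $\sum a_A\h(A)\le\sum b_A\h(A)$ be a valid information inequality whose coefficients are nonnegative and constant on orbits. It becomes Shannon-type when its right side is multiplied by $\gamma(G)$. No smaller factor $\gamma\ge1$ works for all such inequalities: separate a box $[\h,\gamma\h]$ from $\overline{\Gamma_n^*}$ by a hyperplane, and average the coefficients over $G$.

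Representable matroids are almost entropic. A polymatroid depending only on cardinality is a nonnegative combination of uniform matroids, hence almost entropic \cite{CY}. If $\f$ is almost entropic, so is $I\mapsto\f(B_I)$ for any sets $B_i$. We need only one non-Shannon inequality.

\begin{theorem}\textnormal{\cite{ZY}}\label{thm:zy}
Every almost entropic $\f$ on $[4]$ satisfies
\[
\f(1)+2\f(3)+2\f(4)+\f(12)+4\f(134)+\f(234)\le 3\f(13)+3\f(14)+3\f(34)+\f(23)+\f(24).
\]
\end{theorem}

\subsection{Primitive groups}

The classification of finite simple groups enters through the next two theorems. Let $\fpr(\sigma)$ be the proportion of points fixed by $\sigma$.

\begin{theorem}\label{thm:prim}
Let $G\le S_n$ be primitive and not contain $A_n$.
\begin{enumerate}
\item \textnormal{(O'Nan--Scott \cite[Ch.~4]{DM})} $G$ is of affine, diagonal or almost simple type, or lies in $S_m\wr S_k$ acting on $[m]^k$, with $m,k\ge2$.
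\item \textnormal{\cite{Maroti}} $|G|<50n^{\sqrt n}$.
\item \textnormal{(Jordan, see \cite[Sec.~2.2]{Burness})} If $n$ is large, every nonidentity element moves more than $12$ points.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lie}
Let $G$ be primitive and almost simple, with socle $T$ of Lie type over $\GF(q)$, and let $\sigma\in G$ have prime order.
\begin{enumerate}
\item \textnormal{\cite{LSaxl}} If $T\ne\mathrm{PSL}_2(q)$ then, with finitely many exceptional $T$, $\fpr(\sigma)\le4/(3q)$.
\item \textnormal{\cite{LShalev}} If $T$ is classical and the action is not a subspace action, then $\fpr(\sigma)<|\sigma^G|^{-\varepsilon}$, where $\sigma^G$ is the conjugacy class and $\varepsilon>0$ is absolute.
\end{enumerate}
\end{theorem}

When the natural module $V$ has dimension $d>8$, a subspace action is an action on one of the following \cite[Sec.~2.4]{Burness}:
\begin{itemize}
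\item an orbit of subspaces $U$, where we may assume $0<\dim U\le d/2$ by passing to the dual space or to $U^\perp$;
\item for $T=\mathrm{PSL}_d(q)$, an orbit of pairs $\{U,U'\}$ with $0<\dim U=d-\dim U'<d/2$;
\item for $T=\mathrm{Sp}_d(q)$ with $q$ even, the quadratic forms of one type that polarize to the symplectic form.
\end{itemize}

\section{Symmetric entropy functions of arbitrary degree}\label{results}

For the lower bound in \eqref{main}, we look for many orbits that form an antichain in a strong sense, and use them to copy an arbitrary polymatroid into $\Psi_G$. We then show that a group without such an antichain has small width.

\subsection{Separated orbits}

\begin{definition}
Let $\ell(G)$ be the largest $L$ for which there are $B_1,\dots,B_L\subseteq N$ and $\y_1,\dots,\y_L\in\Psi_G$ with $\y_i(B_i)\ge1$ for all $i$, and $\y_i(B_j)\le L^{-3}$ for $i\ne j$.
\end{definition}

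The following lemma involves no group and is proved in the Appendix.

\begin{lemma}\label{lem:base}
There is $c_0>0$ such that for every $L\ge1$ some polymatroid $\g$ on $[L]$, with $\g([L])\le L$, has this property: for every almost entropic $\f\ge\g$ there is a set $S$ with $\g(S)\le1$ and $\f(S)\ge L^{c_0}/2$.
\end{lemma}

\begin{lemma}\label{lem:transfer}
$\gamma(G)\ge\ell(G)^{c_0}/4$.
\end{lemma}
\begin{proof}
Let $L=\ell(G)$, take $\g$ from Lemma~\ref{lem:base}, and put
\[
\h(X)=\min_{T\subseteq[L]}\Big(\g(T)+L\sum_{i\notin T}\y_i(X)\Big).
\]
If $T,T'$ attain the minimum for $X,X'$, use $T\cup T'$ for $X\cup X'$ and $T\cap T'$ for $X\cap X'$. This shows that $\h$ is submodular, so $\h\in\Psi_G$. For $X=B_I$, the choice $T=I$ gives at most $\g(I)+1$, and any $T\not\supseteq I$ gives at least $L$. Hence $\g(I)\le\h(B_I)\le\g(I)+1$. If $\h\le\f\le\gamma\h$ with $\f$ almost entropic, Lemma~\ref{lem:base} applied to $I\mapsto\f(B_I)$ gives $L^{c_0}/2\le\f(B_S)\le2\gamma$.
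\end{proof}

\begin{lemma}\label{lem:section}
$\ell(G)\ge o_1(G)$. If $H$ is a section of $G$, then $\ell(G)\ge\ell(H)$ and $o_k(G)\ge o_k(H)$.
\end{lemma}
\begin{proof}
For the first claim, let the $B_i$ be the orbits on $N$, and let $\y_i(X)$ be $1$ if $X$ meets $B_i$ and $0$ otherwise. For $\y\in\Psi_H$, the function
$X\mapsto\sum_{\sigma\in G/G_\Delta}\y(\{P\in\mathcal P:\sigma P\cap X\neq\emptyset\})$
belongs to $\Psi_G$ and agrees with $\y$ on a transversal of $\mathcal P$. Finally, an element of $G$ that maps one nonempty subset of this transversal to another lies in $G_\Delta$.
\end{proof}

We give three ways to make $\ell(G)$ large.

\begin{lemma}\label{lem:matroid}
Let $G$ be transitive, let $\rk\in\Psi_G$ be a matroid, and let $F\subseteq N$ satisfy $0<K\rk(F)\le\min(|F|,\rk(N))$. If $K\ge(2L^3)^{2L}$, then $\ell(G)\ge L$. In particular, $\ell(G)\ge\sqrt{\log K}$ for large $K$.
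\end{lemma}
\begin{proof}
By transitivity there are no loops. Replace $F$ by a nonempty subset with the least ratio of rank to size. The hypothesis still holds, and now $\rk(F)-\rk(F')\le|F\setminus F'|/K$ for $F'\subseteq F$. Let $U$ be a union of images of $F$, and let $Y\subseteq U$. Adding these images to $Y$ one at a time gives $\rk(U)-\rk(Y)\le|U\setminus Y|/K$. The union of $d$ copies of the matroid has rank function
\[
\rk_d(X)=\min_{Y\subseteq X}\big(d\,\rk(Y)+|X\setminus Y|\big),
\]
so $\rk_d(U)=d\,\rk(U)$ for $d\le K$.

Put $\Lambda=2L^3$ and $b=\rk(F)$. The images of $F$ cover $N$, and each adds at most $b$ to the rank. So for each $i\in[L]$ there is such a union $U_i$ with $\Lambda^{L-i}b\le\rk(U_i)\le2\Lambda^{L-i}b$. Let $B_i$ be a basis of $U_i$ in $\rk_{\Lambda^{2i}}$. Then $\Lambda^{L+i}b\le|B_i|\le2\Lambda^{L+i}b$. Put $\y_i=\rk_{\Lambda^{2i}}/|B_i|$, so that $\y_i(B_i)=1$. For $j<i$ we have $\y_i(B_j)\le|B_j|/|B_i|\le2/\Lambda$. For $j>i$ we have $\y_i(B_j)\le\rk(U_j)/\rk(U_i)\le2/\Lambda$.
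\end{proof}

Suppose that $N$ is a set of points of a projective space over $\GF(q)$. A \emph{$u$-cube} is an injective map $\{0,1\}^u\to N$ whose homogeneous coordinates are polynomials of degree at most $2$.

\begin{lemma}\label{lem:cube}
Let $G$ act transitively on such a set $N$ by semilinear maps, and let $e\ge1$ be an integer. If there is an $8e$-cube and $n\ge(2q)^{256e+2}$, then there are $\rk$ and $F$ as in Lemma~\ref{lem:matroid} with $K=2^e$.
\end{lemma}
\begin{proof}
Let $\rk^e(X)$ be the dimension of the space of homogeneous polynomials of degree $e$, restricted to representatives of the points of $X$. This is a $G$-symmetric matroid. The image $F$ of the cube has $|F|=2^{8e}$ and $\rk^e(F)\le\sum_{i\le2e}\binom{8e}{i}\le2^{7e}$.

We claim that $|X|\ge(2q)^{s+2}$ implies $\rk^e(X)\ge\binom se$ for all $s,e\ge0$ (compare \cite{KS}). This is clear if $s=0$ or $e=0$. Otherwise, a random linear form vanishes at the points of $X$ pairwise independently, with probability $1/q$. By the variance bound, some form has between $|X|/(2q)$ and $3|X|/(2q)$ zeros in $X$. Its zero set $X_0$ and the complement $X_1$ both have at least $|X|/(2q)$ points. Multiples of the form vanish on $X_0$, so $\rk^e(X)\ge\rk^e(X_0)+\rk^{e-1}(X_1)$, and the claim follows by induction. Hence $\rk^e(N)\ge\binom{256e}{e}\ge2^{8e}$.
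\end{proof}

The third way needs a truncation, which is also used in the Appendix.

\begin{lemma}\label{lem:trunc}
Let $\delta$ be submodular with $\delta(\emptyset)=0$, let $\|\cdot\|$ be a polymatroid on the same ground set, and let $R>0$. Suppose that $\delta(Z)\ge\|Z\|$ whenever $\|Z\|\le2R$. Then
\[
\tilde\delta(Y)=\min\big(\{R\}\cup\{\delta(Z):Z\supseteq Y,\ \|Z\|\le R\}\big)
\]
is a polymatroid.
\end{lemma}
\begin{proof}
The function is nondecreasing and vanishes at $\emptyset$. If $\tilde\delta(Y)$ or $\tilde\delta(Y')$ equals $R$, submodularity for $Y,Y'$ follows from monotonicity. Otherwise let $Z,Z'$ attain the minima. Then $\tilde\delta(Y\cap Y')\le\delta(Z\cap Z')$. Also $\tilde\delta(Y\cup Y')\le\delta(Z\cup Z')$, because $R<\|Z\cup Z'\|\le2R$ implies $\delta(Z\cup Z')>R$. Add these two inequalities.
\end{proof}

\begin{lemma}\label{lem:fpr}
Let $\beta=1/(48L^6)$. If $\fpr(\sigma)\le\beta$ for all $\sigma\in G\setminus\{1\}$ and $2L^2|G|<\exp(\beta^4n/2)$, then $\ell(G)\ge L$.
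\end{lemma}
\begin{proof}
Put each point into each of $B_1,\dots,B_L$ independently with probability $\beta$. If $\sigma\neq1$ or $i\ne j$, then $\E|\sigma B_i\cap B_j|\le2\beta^2n$. By the bounded differences inequality, this intersection exceeds $\tau=3\beta^2n$ with probability at most $\exp(-\beta^4n/2)$. The same bound holds for the event $|B_i|<\beta n/2$. So we may avoid all these events, and then shrink each $B_i$ to size $s=\lceil\beta n/2\rceil$.

Put $v=4L^3\tau$ and $R=2L^3v$, so that $R\le s$. Fix $i$. For $X\subseteq N$ and $J\subseteq G\times([L]\setminus\{i\})$, define
\[
\delta(X\sqcup J)=\Big|X\cup\bigcup_{(\sigma,j)\in J}\sigma B_j\Big|-(s-2v)|J|,\qquad \|X\sqcup J\|=v|J|.
\]
This $\delta$ is submodular. If $|J|\le4L^3$, then $\delta(X\sqcup J)\ge2v|J|-\binom{|J|}2\tau\ge v|J|$, so Lemma~\ref{lem:trunc} applies. If moreover $X\supseteq B_i$, then $\delta(X\sqcup J)\ge s+2v|J|-\binom{|J|+1}2\tau\ge R$. Let $\y_i$ be the restriction of $\tilde\delta/R$ to $N$. It is $G$-symmetric and $\y_i(B_i)=1$. For $j\ne i$, the choice $J=\{(1,j)\}$ gives $\y_i(B_j)\le2v/R=L^{-3}$.
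\end{proof}

\subsection{Symmetric entropy functions of primitive groups}

\begin{theorem}\label{thm:ell}
There are $c_1>0$ and $n_1$ such that every primitive group $G$ of degree $n\ge n_1$ not containing $A_n$ has $\ell(G)\ge(\log n)^{c_1}$.
\end{theorem}
\begin{proof}
Let $n$ be large and $\lambda=\log n$. It suffices to establish one of the following.
\begin{itemize}
\item[(F)] $\fpr(\sigma)\le\lambda^{-c}$ for all $\sigma\ne1$, with $c>0$ absolute. It is enough to check elements of prime order.
\item[(C)] $G$ acts semilinearly on a copy of $N$ in a projective space over a field of order at most $\lambda^2$, and there is a $u$-cube with $u\ge\lambda^{1/4}$.
\item[(M)] There are $\rk$ and $F$ as in Lemma~\ref{lem:matroid} with $\log K\ge\lambda^{1/4}$.
\end{itemize}
Indeed, for (F) use Lemma~\ref{lem:fpr} and Theorem~\ref{thm:prim}(2). For (C) use Lemma~\ref{lem:cube} with $e=\lfloor\lambda^{1/4}/8\rfloor$, and then Lemma~\ref{lem:matroid}. We go through the types in Theorem~\ref{thm:prim}(1). For a nonabelian simple group $T$, let $\mu$ be the least index of a proper subgroup. Since $|T|\le\mu!$, we have $\mu\ge\sqrt{\log|T|}$.

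\case{$G\le\mathrm{AGL}_d(p)$}
Fixed sets are affine subspaces, so $\fpr(\sigma)\le1/p$ for $\sigma\ne1$. This gives (F) if $p\ge\lambda$. Otherwise $d\ge\lambda/\log\lambda$, and the points $(1,x)$ with $x\in\{0,1\}^d$ give (C).

\case{$G\le S_m\wr S_k$ on $[m]^k$}
Represent $x$ by the characteristic vector over $\GF(2)$ of $\{(i,x_i):i\in[k]\}$. If $k\ge\sqrt\lambda$, the set $[2]^k$ gives (C). Otherwise $\log m\ge\sqrt\lambda$. Put $u=\lfloor\sqrt m\rfloor$. The vectors have total rank at least $m$, and the $u^2$ points of $[u]^2\times\{1\}^{k-2}$ have rank at most $2u+1$. So (M) holds with $K=u/3$.

\case{$G$ of diagonal type}
The socle is $S=T^k$ with $k\ge2$, and the points are the cosets $\{(tt_1,\dots,tt_k):t\in T\}$. The elements of $G$ are composed of right multiplications by $S$, automorphisms of $T$ and coordinate permutations. Represent a point by the vector over $\GF(2)$ recording which of the equations $t_i^{-1}t_j=t$ hold ($i\ne j$, $t\in T$). Then $G$ permutes the coordinates. Taking $t_k=1$ and two values for every other $t_i$ gives a $(k-1)$-cube, since each coordinate depends on at most two bits. So (C) holds if $k-1\ge\sqrt\lambda$.

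Otherwise $\log|T|\ge\sqrt\lambda$ and $\mu\ge\lambda^{1/4}$. An element $s\ne1$ of $S$ fixes a point only if all $t_is_it_i^{-1}$ are equal, so $\fpr(s)\le1/\mu$. Let $1\ne\sigma\in G$ have a fixed point. As $S$ is transitive, $\sigma$ does not centralize $S$, so its centralizer in $S$ has index at least $\mu$. For uniform $s\in S$, the elements $\sigma$ and $s\sigma s^{-1}$ have on average $\fpr(\sigma)^2n$ common fixed points. These are fixed by $\sigma^{-1}s\sigma s^{-1}\in S$, which equals $1$ with probability at most $1/\mu$. Thus $\fpr(\sigma)^2\le2/\mu$, and (F) holds.

\case{$G=A_m$ or $S_m$}
Here $m\ge\sqrt\lambda$. Let $H$ be a point stabilizer.

If $H$ is intransitive on $[m]$, then $N$ consists of the $k$-subsets of $[m]$, where $2\le k\le m/2$. Use their characteristic vectors over $\GF(2)$. Choosing one letter from each of $k$ disjoint pairs gives a $k$-cube, so (C) holds if $k\ge\sqrt\lambda$. Otherwise $\log m\ge\sqrt\lambda$. The total rank is at least $m/2$. Adding to a fixed $(k-2)$-set any two of $u=\lfloor\sqrt m\rfloor$ other letters gives $\binom u2$ points of rank at most $u+1$. So (M) holds with $K=u/3$.

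If $H$ is transitive and imprimitive, then $N$ consists of the partitions of $[m]$ into $b\ge2$ parts of size $a\ge2$. Represent a partition by the vector over $\GF(2)$ recording which pairs share a part. Fix one partition and $\lfloor b/2\rfloor(a-1)\ge m/6$ disjoint transpositions, each joining two parts, which leave a letter of every part untouched. Different subsets of them produce different partitions, and each coordinate depends on at most two of them. So (C) holds.

If $H$ is primitive, its elements pairwise differ at more than $12$ letters, by Theorem~\ref{thm:prim}(3). Let $\sigma\ne1$, and let $\tau\in\sigma^G\cap H$ move the letter $x$. Conjugating $\tau$ by $3$-cycles that fix $x$ and move $\tau(x)$ gives $m-2$ conjugates with different values at $x$. Each differs from $\tau$ at no more than $6$ letters, so different $\tau$ give different conjugates. Hence $\fpr(\sigma)=|\sigma^G\cap H|/|\sigma^G|\le1/(m-2)$, and (F) holds.

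\case{$G$ almost simple of Lie type}
Since $|\sigma^G|\ge\mu\ge\sqrt\lambda$ for $\sigma\neq1$, Theorem~\ref{thm:lie}(2) gives (F) for classical groups in non-subspace actions. For $T=\mathrm{PSL}_2(q)$ on the projective line, a nonidentity element fixes at most $\sqrt q+1$ points, and (F) holds. For other socles, Theorem~\ref{thm:lie}(1) gives (F) if $q\ge\lambda$, which covers all groups of bounded rank. We are left with subspace actions with $q<\lambda$. Then $d\ge\lambda^{1/3}$, and $V$ is defined over a field of order at most $\lambda^2$. We verify (C) with $u=\lfloor d/5\rfloor$.

Represent a subspace by the exterior product of a basis, and a pair by the tensor product of two such vectors. Then $G$ acts semilinearly. This includes dualities, because $\bigwedge^kV^*\cong\bigwedge^{d-k}V$.

For $T=\mathrm{PSL}_d(q)$, take a linear form $\zeta$ that is nonzero on $U$, and $v_1,\dots,v_u\in\ker\zeta$ independent modulo $U$. For $v$ in their span put $E_v(x)=x+\zeta(x)v$, and set $z=0$.

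For the other classical groups, take a singular vector $z\notin U^\perp$ and put $\zeta(x)=(x,z)$. Successively choose singular vectors $v_i\in\langle z,v_1,\dots,v_{i-1}\rangle^\perp$ outside $U+\langle z,v_1,\dots,v_{i-1}\rangle$. This is possible for $i\le u$, because the first space is spanned by singular vectors and has dimension $d-i>d/2+i$. For $v$ in the span of the $v_i$ put
\[
E_v(x)=x+\zeta(x)v\pm(x,v)z,
\]
with the plus sign in the symplectic case and the minus sign otherwise. These maps lie in $\mathrm{Sp}(V)$, $\mathrm{SU}(V)$ or $\Omega(V)$, respectively \cite{Taylor}.

In all cases $E_v$ preserves $N$ and $E_vE_{v'}=E_{v+v'}$. Let $v=\sum b_iv_i$ with $b\in\{0,1\}^u$. In an exterior product each of $v$ and $z$ occurs at most once. So the coordinates of $E_vU$ have degree at most $2$ in $b$. In the linear case the degree is at most $1$, which allows for pairs. If $E_{v-v'}U=U$, applying this map to $x\in U$ with $\zeta(x)=1$ shows that $v-v'\in U+\langle z\rangle$, so $b=b'$. Thus we have a $u$-cube.

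Finally, quadratic forms with the same nonzero polarization are distinct points in the projective space of all quadratic forms. Given $Q\in N$, let $v_1,\dots,v_u$ be a basis of a totally $Q$-singular subspace $W$. The forms $Q(x)+\sum b_i(x,v_i)^2$ have the same polarization as $Q$ and agree with $Q$ on $W^\perp$, so they have the same type. They form a $u$-cube.
\end{proof}

\subsection{The classification}

\begin{lemma}\label{lem:struct}
Let $o_1(G)\le L$, and let $C\ge\max(L,7)$ be an integer. Suppose that
\begin{enumerate}
\item[(i)] no orbit of $G$ on $N$ has an invariant partition into more than $C$ blocks of size more than $C$;
\item[(ii)] every primitive section of degree more than $C$ contains the alternating group of that degree.
\end{enumerate}
Then $w(G)\le C^{8L}$.
\end{lemma}
\begin{proof}
Choose $Z=C^{6i}$, $0\le i\le L$, such that no orbit on $N$ has size in $(Z,C^6Z]$. Call an orbit \emph{small} if its size is at most $Z$. In each other orbit take a maximal chain of blocks, starting from a point. Let $\Delta$ be its first member of size more than $C$, and $\Delta'$ the preceding member. Call the images of $\Delta$ \emph{parts} and those of $\Delta'$ \emph{cells}. By (i) the orbit has at most $C$ parts, so each part has $m>C^4Z$ cells. The stabilizer of a part is primitive on its cells, and by (ii) it induces $A_m$ or $S_m$.

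Let $G_0$ be the normal subgroup that stabilizes every part and fixes every point of the small orbits. Its index is at most $(LC+LZ)!$, which is less than $m!/2$ for each part. Hence it induces a nontrivial normal subgroup of $A_m$ or $S_m$. Its commutator subgroup $G_1$ therefore induces exactly $A_m$ on the cells of each part.

If two of these actions of $G_1$ have the same kernel, they are equivalent, since $\mathrm{Aut}(A_m)=S_m$ for $m\ge7$. In that case merge the two parts, and merge their corresponding cells. After all such merges the kernels are distinct. The quotients are nonabelian simple, so $G_1$ maps onto their direct product. If $a_j$ is the cell size in the $j$th part, then $\sum_ja_j\le LC^2\le C^3$.

Choose a prime $p$ with $C^3<p\le2C^3$. A $p$-cycle on the cells of one part, acting trivially on all other cells, has a preimage $\alpha\in G_1$ of $p$-power order. Any power of $\alpha$ that stabilizes a cell fixes it pointwise, since cells have fewer than $p$ points. So $\alpha^p=1$, and $\alpha$ moves only points of those $p$ cells.

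In the $j$th part take a chain of $p$-cycles in which consecutive members share one cell and other pairs are disjoint. Let it cover all but at most $p-2$ cells. It has at least two members. Label the points of one cell by $1,\dots,a_j$, and transport the labels along the chain by the preimages $\alpha$. Each $\alpha$ then preserves labels. The commutator of two consecutive $p$-cycles is a $3$-cycle. The conjugates of these $3$-cycles by powers of the $p$-cycles have supports connecting all covered cells, so they generate the alternating group on those cells. As $p$ is odd, the elements $\alpha$ generate exactly this alternating group. It has one natural orbit for each label and fixes all other points.

The product of these groups over all parts has at most $LZ+p\sum_ja_j\le C^{6L+1}+2C^6\le C^{8L}$ orbits.
\end{proof}

\begin{theorem}\label{thm:main}
There is $c>0$ such that every finite permutation group $G$ satisfies
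\[
c\,(\log w(G))^c\le\gamma(G)\le w(G).
\]
The upper bound is achieved by nonnegative combinations of uniform matroids on subsets of $N$.
\end{theorem}
\begin{proof}
\case{The upper bound}
Let $O_1,\dots,O_w$ be the orbits of a subgroup attaining the width. For $\h\in\Psi_G$ put $\f(X)=\sum_i\h(X\cap O_i)$. Then $\h\le\f\le w\h$. For $m\ge3$, the group $A_m$ is transitive on the subsets of each size. So $\h$ depends only on cardinality inside each $O_i$, and $\f$ has the stated form.

\case{The lower bound}
Let $L=\ell(G)$, and let $C$ be the least integer with
\[
C\ge n_1,\qquad(\log C)^{c_1}\ge L,\qquad C\ge\big(2(L+1)^3\big)^{2(L+1)}.
\]
By Lemma~\ref{lem:section}, $o_1(G)\le L$ and every section $H$ has $\ell(H)\le L$. So Theorem~\ref{thm:ell} gives condition (ii) of Lemma~\ref{lem:struct}. If (i) failed on some orbit, let $\rk(X)$ count the blocks that meet $X$, and let $F$ be a block. Lemma~\ref{lem:matroid}, applied on that orbit with $K=C$, would give $\ell(G)\ge L+1$. Hence $\log w(G)\le8L\log C\le(2L)^\kappa$ for an absolute constant $\kappa$. Now apply Lemma~\ref{lem:transfer}.
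\end{proof}

\begin{theorem}\label{thm:class}
For a family $\mathcal G$ of finite permutation groups, the following are equivalent:
\begin{enumerate}
\item $\gamma(G)$ is bounded on $\mathcal G$;
\item $w(G)$ is bounded on $\mathcal G$;
\item there is $e$ such that $o_k(G)\le(k+1)^e$ for all $G\in\mathcal G$ and all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} shows that 1) and 2) are equivalent.

\case{2) implies 3)}
Let $k\ge1$. A factor $A_m$ with $a$ natural orbits permutes $m$ cells, each labelled by $[a]$. Up to $S_m$, a subset of these cells' points is determined by how many cells it meets in each of the $2^a-1$ nonempty patterns. So $A_m$ has at most $2(k+1)^{2^a-1}\le(k+1)^{2^a}$ orbits on such subsets of size at most $k$. A fixed point contributes a factor $2$. Multiplying gives $o_k(G)\le(k+1)^{2^{w(G)}}$.

\case{3) implies 2)}
We have $o_1(G)\le2^e$. If condition (i) of Lemma~\ref{lem:struct} fails, then $o_C(G)$ is at least the number of partitions of the integer $C$. If a primitive section of degree $m$ does not contain $A_m$, then Lemma~\ref{lem:section} and Theorem~\ref{thm:prim}(2) give
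\[
o_{\lfloor m/2\rfloor}(G)\ge\binom m{\lfloor m/2\rfloor}\Big/\big(50m^{\sqrt m}\big).
\]
Both lower bounds grow faster than any polynomial. So Lemma~\ref{lem:struct} applies with $L$ and $C$ depending only on $e$.
\end{proof}

\subsection{Groups with logarithmic and polynomial gaps}

By Example~\ref{ex} and the inequality $w(G)\le n$, the next theorem shows that both bounds in Theorem~\ref{thm:main} are optimal up to the exponent. Its second part covers the cyclic and dihedral groups, $\mathrm{AGL}_1(q)$ and $\mathrm{PSL}_2(q)$ in their usual actions.

\begin{theorem}
There is $c>0$ such that the following hold.
\begin{enumerate}
\item For $3\le a\le b$, we have $c(\log a)^c\le\gamma(S_a\wr S_b)\le4\log(2a)$.
\item If no nonidentity element of $G\le S_n$ fixes more than two points, then $cn^c\le\gamma(G)\le n$.
\end{enumerate}
\end{theorem}
\begin{proof}
In 2) we have $|G|\le n^3$, so Lemma~\ref{lem:fpr} applies with $L=\lfloor n^{1/25}\rfloor$ for large $n$. In view of Lemma~\ref{lem:transfer} and Theorem~\ref{thm:main}, only the upper bound in 1) remains.

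Let $\h\in\Psi_{S_a\wr S_b}$, and let $j\le a$ be a power of $2$. Let $\phi_j(t)$ be the value of $\h$ on a set with $j$ points in each of $t$ blocks, interpolated linearly on $[0,b]$. It is concave and nondecreasing. Write $X_r$ for the part of $X$ in block $r$, and put
\[
\f_j(X)=\phi_j(t),\qquad t=\sum_r\min(|X_r|,j)/j.
\]
This is a nonnegative combination of truncations of a direct sum of uniform matroids, so it is almost entropic. The union of those $X_r$ with $j\le|X_r|<2j$ has rank at most $2\f_j(X)$. Hence $\h\le2\sum_j\f_j$, and it suffices to prove $\f_j(X)\le2\h(X)$.

We may assume that all $|X_r|\le j$. Let $m_r$ be the increase of $\h(X)$ on adding a point of block $r$, with $m_r=0$ if that block is full. By symmetry and submodularity, $m_r\le\h(X)-\h(X\setminus\{x\})$ for $x\in X_r$. So $\sum_r|X_r|m_r\le\h(X)$. Choose a random set of $\lfloor t\rfloor$ or $\lceil t\rceil$ blocks that contains block $r$ with probability $|X_r|/j$. Let $Y$ have $j$ points in each chosen block. Then $\f_j(X)=\E\h(Y)\le\h(X)+\sum_r|X_r|m_r\le2\h(X)$.
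\end{proof}

\section*{Appendix}
\setcounter{subsection}{0}

We prove Lemma~\ref{lem:base} by compounding the ratio $34:33$. Gaps between linear programs were compounded by graph products in \cite{BKL}. Here the copies are glued along random matchings, using a submodular function in the manner of Hrushovski's predimensions \cite{Hru}.

\subsection{The inductive statement}

Listing sets with multiplicity, write Theorem~\ref{thm:zy} as $\sum_{i=1}^{11}\f(E_i)\le\sum_{k=1}^{11}\f(F_k)$. Let $\vv$ be the V\'amos polymatroid on $[4]$, also used in \cite{CY,LLC}. It equals $2$ on singletons, $3$ on pairs other than $\{1,2\}$, and $4$ on the remaining nonempty sets. Thus $\vv(F_k)=3$ and $\sum_i\vv(E_i)=34$. Give the elements $e\in E_i$ the weights $x_{ie}=2$ if $|E_i|\le2$, and the weights $2,1,1$ if $|E_i|=3$. Then
\begin{equation}\label{weights}
\sum_{e\in E_i}x_{ie}=\vv(E_i),\qquad\sum_{e\in E_i\cap T}x_{ie}\le\vv(T)\quad(T\subseteq[4]).
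\end{equation}

Fix an integer $K\ge1$. Put $\eta=1/200$, $W=10^{4K}$ and $M=W^{1400}$. For $0\le j\le K$ put
\[
u_j=11^jW^5M,\qquad t_j=2^K10^{4(K-j)},\qquad\epsilon_j=10^{4(j-K)}.
\]
Since $t_j\le W^2$, $u_j\le W^6M$ and $M^\eta=W^7$, we have
\begin{equation}\label{param}
Mt_j^2/u_j\le\epsilon_j,\qquad u_j/M^{1+\eta}\le\epsilon_j.
\end{equation}

At stage $j$ we construct a polymatroid $\h$ on a set $V$ with $|V|\le26^ju_0$, sets $S_p\subseteq V$ indexed by a set $P$ of size $u_j$, and a random set $X\subseteq V$. For $Q\subseteq P$ write
\[
\nu_X(Q)=|Q|-\h(S_Q\cup X)+\h(X).
\]
We require the following.
\begin{enumerate}
\item[(a)] $\h(S_p)\le1$ for all $p$.
\item[(b)] $\E\f(X)\le\E\f(S_p)$ for every almost entropic $\f$ on $V$, where $p$ is uniform in $P$.
\item[(c)] $\E\h(X)\ge1.01^j$, and $\h(X)\le2^j$ for every value of $X$.
\item[(d)] $\E_QM^{\nu_X(Q)}\le1+\epsilon_j$ for every value of $X$, where $Q$ is a uniform $t_j$-subset of $P$.
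\end{enumerate}
The function $\nu_X$ is supermodular and vanishes at $\emptyset$, and $\nu_\emptyset\le\nu_X$. By (a) it is nondecreasing, so (d) also holds for subsets of any smaller size.

At stage $0$ take $V=P$, $\h(Y)=|Y|$, $S_p=\{p\}$, and let $X$ be a uniform singleton. Then (d) follows from \eqref{param}.

Suppose that stage $j<K$ is constructed. Write $u,t,\epsilon$ for its parameters and $t'=t_{j+1}$. Note that $\epsilon\le10^{-4}$.

\subsection{Choosing the matchings}

Let $\pi_1,\dots,\pi_{11}$ be independent uniform permutations of $P$. For a fixed value of $X$ and $|Q|\le t$ put
\[
\nu_X^*(U)=\sum_i\nu_X(\pi_iU),\qquad
\zeta_X(Q)=\max_{U\supseteq Q,\ |U|\le t}\big(\nu_X^*(U)-(1+2\eta)|U\setminus Q|\big)\ge0.
\]
Let $Q'$ be a uniform $t'$-subset of $P'=P\times[11]$, with projection $Q\subseteq P$. Call $X$ \emph{good} if
\begin{gather}
\nu_X^*(U)\le(1+\eta)|U|\quad\text{whenever }|U|\le t,\label{good1}\\
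\E_{Q'}M^{|Q'|-|Q|+\zeta_X(Q)}\le1+10^4\epsilon.\label{good2}
\end{gather}

By (d) and independence, $\E_\pi M^{\nu_X^*(U)}\le\exp(11\epsilon)$ for $|U|\le t$. By Markov's inequality and \eqref{param}, the probability that \eqref{good1} fails is at most $\exp(11\epsilon)\sum_{s\ge1}(u/M^{1+\eta})^s\le2\epsilon$. Replacing the maximum by a sum gives
\[
\E_\pi M^{\zeta_X(Q)}\le\exp(11\epsilon)\sum_{s\ge0}\binom usM^{-(1+2\eta)s}\le\exp(12\epsilon).
\]
Draw the elements of $Q'$ one at a time. Given the earlier draws, each repeats a first coordinate with probability at most $t'/u$. So $\E M^{|Q'|-|Q|}\le(1+Mt'/u)^{t'}\le\exp(\epsilon)$. Thus the left side of \eqref{good2}, which is at least $1$, has mean at most $1+14\epsilon$. Hence \eqref{good2} fails with probability at most $0.0014$.

Each value of $X$ is therefore good with probability at least $0.998$. Fix permutations for which the good values contribute at least $0.998\,\E\h(X)$ to $\E\h(X)$. Some value is good, so $\emptyset$ is good too.

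\subsection{Gluing}

Let $\Sigma_i=\{i\}\times E_i$ and $\Sigma=\bigcup_i\Sigma_i$, so that $|\Sigma|=22$. The new ground set is $V'=(V\times\Sigma)\sqcup(P\times[4])$, of size at most $26^{j+1}u_0$. For $Z\subseteq V'$, let $Z_{ie}\subseteq V$ be its part in the copy $(i,e)$, and put
\[
T_p=\{e:(p,e)\in Z\},\qquad Q_e=\{p:(p,e)\in Z\},\qquad U_l=\{p:\vv(T_p)\ge l\}.
\]
Define $\|Z\|=\eta\sum_p\vv(T_p)=\eta\sum_{l=1}^4|U_l|$, $R=\eta t=50t'$, and the submodular function
\[
\delta(Z)=(1+2\eta)\sum_p\vv(T_p)+\sum_{(i,e)\in\Sigma}x_{ie}\Big(\h(Z_{ie}\cup S_{\pi_iQ_e})-|Q_e|\Big).
\]

For each $i$, list the sets $Q_e$, $e\in E_i$, with multiplicities $x_{ie}$. Replace incomparable pairs by their union and intersection until the list is a chain. By \eqref{weights}, the $l$th largest member lies in $U_l$. Supermodularity and monotonicity give
\[
\sum_{e\in E_i}x_{ie}\nu_X(\pi_iQ_e)\le\sum_{l=1}^4\nu_X(\pi_iU_l).
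\]
Now let $Z\supseteq X'=X\times\Sigma_i$. The brackets in $\delta(Z)$ with index $i$ are at least $\h(X)-\nu_X(\pi_iQ_e)$. Those with another index $i'$ are at least $-\nu_X(\pi_{i'}Q_e)$. Hence
\begin{equation}\label{key}
\delta(Z)\ge\vv(E_i)\h(X)+\sum_{l=1}^4\big((1+2\eta)|U_l|-\nu_X^*(U_l)\big).
\end{equation}
If $\|Z\|\le2R$, then all $|U_l|\le t$, since nonzero values of $\vv$ are at least $2$. For good $X$, the sum in \eqref{key} is then at least $\|Z\|$. Taking $X=\emptyset$ shows that Lemma~\ref{lem:trunc} applies. Put
\[
\h'=\frac{\tilde\delta}{3(1+2\eta)},\qquad
Y_{pe}=\{(p,e)\}\cup\bigcup_{i:\,e\in E_i}\big(S_{\pi_ip}\times\{(i,e)\}\big),\qquad
S'_{(p,k)}=\bigcup_{e\in F_k}Y_{pe}.
\]
The new random set is $X'=X\times\Sigma_i$ if $X$ is good, with $i$ uniform and independent of $X$. Otherwise it is $\emptyset$.

\case{Property (a)}
We have $\|S'_{(p,k)}\|=3\eta\le R$, and $\delta(S'_{(p,k)})\le3(1+2\eta)$ by (a) at stage $j$.

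\case{Property (b)}
Apply Theorem~\ref{thm:zy} to $Y_{p1},\dots,Y_{p4}$. By monotonicity, $\sum_i\f(S_{\pi_ip}\times\Sigma_i)\le\sum_k\f(S'_{(p,k)})$. Average over $p$, and apply (b) at stage $j$ to each function $Y\mapsto\f(Y\times\Sigma_i)$.

\case{Property (c)}
Since $t'\ge2^K$, we have $R\ge4\h(X)+3(1+2\eta)t'$. So for good $X$, \eqref{key} and the choice $Z=X'$ give $\tilde\delta(X')=\vv(E_i)\h(X)$. Thus $\h'(X')\le2^{j+1}$, and
\[
\E\h'(X')\ge0.998\cdot\frac{34}{33\cdot1.01}\,\E\h(X)\ge1.01^{j+1}.
\]

\case{Property (d)}
Let $X$ be good, and let $Z\supseteq X'\cup S'_{Q'}$ with $\|Z\|\le R$. Then $U_1,U_2,U_3\supseteq Q$. So each of the first three terms of the sum in \eqref{key} is at least $(1+2\eta)|Q|-\zeta_X(Q)$, and the fourth is nonnegative. By the bound on $R$ just noted, it follows that $\h'(X'\cup S'_{Q'})-\h'(X')\ge|Q|-\zeta_X(Q)$. Now \eqref{good2} gives (d) for $X'$, and hence also for $\emptyset$.

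\smallskip
This completes the induction. At stage $K$, both $|V|$ and $\h(V)$ are at most $10^{6000K}$. By (b) and (c), every almost entropic $\f\ge\h$ has $\f(S_p)\ge1.01^K$ for some $p$. Given $L$, take $K=\lfloor(\log_{10}L)/6000\rfloor$ and add loops to reach $L$ elements. If $K=0$, take $\g(Y)=|Y|$. This proves Lemma~\ref{lem:base} with $c_0=(\log_{10}1.01)/6000$.\hfill$\square$

\end{document}
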